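# Elevator dispatching problem: a short proof that lifted σ-inequalities define facets in the down-peak case

Claude

*Autonomous unpublished manuscript*

**Abstract** Ruokokoski, Ehtamo and Pardalos studied the polytope of the elevator dispatching problem in a down-peak case: $n$ requests travel from distinct floors to the lowest floor, there are $n$ symmetrical uncapacitated elevators, and time windows are relaxed. They found its dimension and showed that their lifted $\sigma$-inequalities define facets. We give short, self-contained proofs of both results in the same setting. The facet proof has three steps and does not need their hypothesis that request $n$ lies outside the set defining the inequality. The wording of that inequality also admits a second, weaker reading, for which we determine exactly when a facet results.

**Keywords** Elevator dispatching problem · Polyhedral combinatorics · Facets · Subtour elimination

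**Mathematics Subject Classification** 90C57 · 90C11 · 90B06

## 1 Introduction

This paper gives a simpler proof of the main polyhedral theorem of Ruokokoski et al. (2015) on the static elevator dispatching problem (EDP). In the EDP a group of elevators must carry passengers between given floors. A car may reverse only when it is empty, and passengers who alight at the same floor do so in the reverse order of boarding.

Ruokokoski et al. (2015) formulated the EDP as a mixed integer program and examined the convex hull of its solutions in a down-peak case. Their Theorem 5 gives its dimension. Their Theorem 8, which we take as the main theorem, states that a lifting of the $\sigma$-inequality of Balas et al. (1995) defines a facet. It assumes that there are $n\ge3$ requests and that the defining set $S$ of pickups has $|S|\ge2$ and $n\notin S$. Later work treats up-peak polytopes (Husgafvel 2016) and an assignment formulation (Ruokokoski et al. 2016). We know of no other proof of the facet theorem.

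The original proof adds an auxiliary variable and normalizes an unknown equation against the whole equality system. It then determines the coefficients in eight cases, two of them subdivided, mostly by inserting request $n$ at pairs of compatible arcs. We work instead in coordinates in which the routing polytope has full dimension. One counting identity proves validity and identifies the solutions that attain equality, and three constructions show that these solutions span the space. The auxiliary variable, the normalization and the insertion argument are not needed. We use no result of the earlier papers.

Several ingredients are borrowed. Our coordinate set $H$, and the solutions that use at most one of its arcs, come from the proof of Theorem 5 of Ruokokoski et al. (2015). The cycle argument in our first step is case 5 of their proof of Theorem 8. Eliminating variables through degree equations is a familiar device in routing (cf. Araque et al. 1990), and our other two steps follow the pattern of sequential lifting (Padberg 1975). The counting identity treats the inequality as a subtour elimination constraint with optional vertices, of the kind studied by Balas (1989).

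Section 2 defines the model and Sect. 3 proves the identity. Section 4 contains the dimension and facet theorems, and Sect. 5 concludes.

## 2 Formulation of the EDP

### 2.1 Notation and definitions

The setting is that of Ruokokoski et al. (2015, Sect. 4.1). There are $n\ge2$ unassigned requests. They wait at distinct floors, are numbered from the top down, and all travel to the lowest floor. There are $n$ symmetrical elevators of unlimited capacity, and all time windows are $[0,\infty)$.

Request $i$ has a pickup vertex $i\in P=\{1,\dots,n\}$ and a delivery vertex $i'=n+i$. For $S\subseteq P$ put $\sigma(S)=\{i' \mid i\in S\}$, and let $D=\sigma(P)$. With the common origin $+0$ and the terminal $0$, the vertex set is $V=P\cup D\cup\{+0,0\}$. The arc set $A_0$ consists of the following arcs, where $i,j\in P$:

$$
(+0,i),\ (i,i'),\ (i',0);\qquad (i,j),\ (j',i')\quad(i<j);\qquad (i',j)\quad(i\ne j).
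$$

We call the arcs $(i,j)$ *pickup arcs* and the arcs $(i',j)$ *links*. Together they form a set $H$ with $|H|=3n(n-1)/2$.

For vertex sets $B$ and $B'$, let $(B,B')$ be the set of arcs from $B$ to $B'$. For a vector $x$ and an arc set $C$, write $x(C)=\sum_{e\in C}x_e$. The restriction of $x$ to $H$ is denoted by $x_H$.

### 2.2 Feasible solutions

A *route* is a path from $+0$ to $0$ that delivers exactly the requests it picks up, each after its pickup, and obeys the two rules stated in Sect. 1. A *routing* is a set of routes that together visit every vertex of $P\cup D$ once. Unused elevators stay at $+0$. We identify a routing with its characteristic vector $x\in\{0,1\}^{A_0}$.

A *feasible solution* is a pair $(x,t)$, where $x$ is a routing and $t\in\mathbb R^V$ satisfies

$$
t\ge0,\qquad t_v\ge t_u+\tau_{uv}\quad\text{whenever }x_{uv}=1. \tag{1}
$$

Here $\tau_{uv}$ is the travel time, and (1) is the meaning of the time constraints when the windows are $[0,\infty)$. The convex hull of the feasible solutions is denoted by $P_{EDP}$. We keep the name *EDP polytope*, although it is unbounded in $t$.

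Once a car takes a passenger, it must descend to the lowest floor, possibly collecting others, and unload everyone there in reverse order. Every route is therefore a sequence of *trips*

$$
(i_1,\dots,i_k,i_k',\dots,i_1'),\qquad i_1<\dots<i_k .
$$

We name a trip by its set of pickups and call $i_1$ its *head*. Conversely, any partition of $P$ into trips, arranged in any way into nonempty sequences, is a routing, because $n$ uncapacitated elevators are available. In every routing:

- **(A)** A vertex $j\in P$ is entered by a pickup arc exactly when it is not a head.
- **(B)** The link $(i',j)$ is used exactly when a trip with head $i$ is directly followed by a trip with head $j$.

When we describe a routing, *each request not mentioned is served alone by its own elevator*. Let $x^\emptyset$ be the routing that serves all requests in this way. For a pickup arc $e=(i,j)$, let $x^e$ have a route with the single trip $\{i,j\}$. For a link $e=(i',j)$, let $x^e$ have a route with the trip $\{i\}$ followed by the trip $\{j\}$. Then $x^\emptyset$ uses no arc of $H$, and $e$ is the only arc of $H$ used by $x^e$.

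## 3 Valid inequalities

Fix $S\subseteq P$ with $|S|\ge2$, and put

$$
s=\min S,\qquad U=(P\setminus S,\ S\setminus\{s\}),\qquad L=(\sigma(S),S).
$$

The *lifted $\sigma$-inequality* is

$$
x(S,S)+x(U)+x(L)\le|S|-1. \tag{2}
$$

Call a trip an *$S$-trip* if its head lies in $S$. A *block* is a maximal sequence of consecutive $S$-trips on one route.

**Proposition 1** *Let $x$ be a routing with $b$ blocks. Put $\delta=1$ if $s$ is a head, and $\delta=0$ otherwise. Then*

$$
x(S,S)+x(U)+x(L)=|S|-1+\delta-b .
$$

*Consequently (2) is valid, and $x$ satisfies it with equality if and only if $b=\delta$.*

*Proof* Let $h$ be the number of heads in $S$. Since $s=\min S$, the set $(S,S)\cup U$ consists of all pickup arcs entering $S\setminus\{s\}$. Hence $x(S,S)+x(U)=|S|-1-(h-\delta)$ by (A). By (B), $x(L)=h-b$. Adding gives the identity. Finally, $b\ge\delta$, since there is a block whenever $s$ is a head. □

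## 4 Polyhedral analysis

### 4.1 Dimension of the EDP polytope

We first dispose of the time variables.

**Lemma 1** *Let $X$ be a nonempty set of routings. The feasible solutions $(x,t)$ with $x\in X$ have affine hull $\operatorname{aff}(X)\times\mathbb R^V$.*

*Proof* The arcs of a routing $x$ form an acyclic digraph. Choosing the times in a topological order, we can satisfy every inequality in (1) strictly. All nearby $t$ are then feasible, so the affine hull contains $\{x\}\times\mathbb R^V$ for each $x\in X$. □

Every routing satisfies

$$
\begin{aligned}
x(V,v)&=1 && (v\in P\cup D),\\
x(v,V)&=1 && (v\in P\cup D,\ v\ne n),\\
x_{j'i'}&=x_{ij} && (1\le i<j<n).
\end{aligned} \tag{3}
$$

The last line holds because each side equals 1 exactly when $i$ and $j$ are consecutive pickups of a trip. This is the system (47)–(49) of Ruokokoski et al. (2015).

**Theorem 1** *In the setting of Sect. 2, the map $x\mapsto x_H$ is an affine bijection from the affine hull of the routings onto $\mathbb R^H$. The equations (3) form a minimal equality system for $P_{EDP}$, and*

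$$
\dim P_{EDP}=|H|+2n+2=\tfrac12(3n^2+n+4).
$$

*Proof* Given any $x_H\in\mathbb R^H$, solve (3) by substitution in the following order.

| Equation | Range | Variable determined |
|---|---|---|
| $x(V,i)=1$ | $i\le n$ | $x_{+0,i}$ |
| $x(i,V)=1$ | $i<n$ | $x_{ii'}$ |
| $x(V,n')=1$ | | $x_{nn'}$ |
| $x_{j'i'}=x_{ij}$ | $i<j<n$ | $x_{j'i'}$ |
| $x(V,i')=1$ | $i<n$ | $x_{n'i'}$ |
| $x(i',V)=1$ | $i\le n$ | $x_{i',0}$ |

Each equation and each variable outside $H$ is listed once. So the equations are independent, and $x\mapsto x_H$ maps their solution set bijectively onto $\mathbb R^H$. It sends $x^\emptyset$ and the $x^e$ to the origin and the unit vectors. The solution set is therefore the affine hull of the routings, and Lemma 1 gives the remaining claims. □

### 4.2 Facets of the EDP polytope

**Theorem 2** *In the setting of Sect. 2, inequality (2) defines a facet of $P_{EDP}$ for every $S\subseteq P$ with $|S|\ge2$.*

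*Proof* Call a routing *tight* if it satisfies (2) with equality. The vectors $x_H$ of tight routings lie in a hyperplane of $\mathbb R^H$ that misses the origin. If they span $\mathbb R^H$ linearly, their affine hull has dimension $|H|-1$, and (2) defines a facet by Theorem 1 and Lemma 1. So let $a\in\mathbb R^H$ satisfy $a\cdot x_H=0$ for every tight $x$. We show that $a_e=0$ for all $e\in H$.

1) *$e\in L$.* Order $S$ cyclically, and let $C$ be the set of the $|S|$ links $(i',j)$ in which $j$ directly follows $i$. Choose the order so that $e\in C$. For $f\in C$, cut the cycle at $f$ and let one elevator serve $S$ in the resulting order, one request per trip. This routing is tight, and its arcs in $H$ are $C\setminus\{f\}$. Hence $a_f=a(C)$ for all $f\in C$. Summing gives $a(C)=|S|\,a(C)$, so $a_e=a(C)=0$.

2) *$e\notin L$, and $e$ is not a pickup arc entering $s$.* In $x^e$ the vertex $s$ is a head, and the $S$-trips lie on different routes. Concatenate these routes. If $e$ is a link leaving an $S$-trip, put its route last, and if $e$ is a link entering an $S$-trip, put its route first. The $S$-trips now form one block, so $b=\delta=1$ and the routing is tight. Its arcs in $H$ are $e$ and arcs of $L$. Step 1 gives $a_e=0$.

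3) *$e=(i,s)$ is a pickup arc.* Serve $\{i\}\cup S$ in one trip. Since $i<s$, there is no $S$-trip, so $b=\delta=0$ and the routing is tight. Its arcs in $H$ are $e$ and pickup arcs entering $S\setminus\{s\}$. Step 2 gives $a_e=0$. □

**Remark 1** Theorem 8 of Ruokokoski et al. (2015) displays the same set $U$. It adds a condition on the starting vertex $i$ of an arc of $U$: the interior of the longest feasible path from $i$ to $i'$ without a change of direction must contain $S\cup\sigma(S)$. That path is the trip $\{i,\dots,n\}$, so the condition says $i<s$.

If the condition is a hypothesis on $U$, their inequality is (2), and Theorem 2 contains their theorem. Their proof requires this reading, since its case division for pickup arcs is exhaustive only when $U$ is the full set defined above. One could instead read the condition as selecting the subset $U^-=\{(i,j)\in U\mid i<s\}$. The next result settles that reading too.

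**Corollary 1** *In the setting of Sect. 2, let $S\subseteq P$ with $|S|\ge2$. The valid inequality*

$$
x(S,S)+x(U^-)+x(L)\le|S|-1 \tag{4}
$$

*defines a facet of $P_{EDP}$ if and only if $S$ consists of consecutive integers.*

*Proof* If $S$ consists of consecutive integers, then $U^-=U$ and Theorem 2 applies. Otherwise there is an arc $e\in U\setminus U^-$. Equality in (4) then forces both equality in (2) and $x_e=0$. Step 2 gives a point of the facet (2) with $x_e=1$, so the face defined by (4) has smaller dimension. □

**Example 1** Let $n=4$ and $S=\{1,3\}$. Then (4) is $x_{1,3}+x_{1',3}+x_{3',1}\le1$. It does not define a facet, so the original statement would be false under the second reading. Adding $x_{2,3}$ to the left-hand side gives the facet (2).

## 5 Concluding remarks and further research

In the down-peak case studied here, the pickup arcs and links are free coordinates for the routings, and the slack of a lifted $\sigma$-inequality is $b-\delta$. These two facts reduce the facet theorem to three short steps, which apply to every set of at least two pickups.

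The constructions rely on having $n$ elevators, and Step 3 needs a car that can hold the requests of $S$ and one more. The proof therefore does not cover smaller elevator groups or binding capacities. It would be useful to know which of the inequalities remain facets there.

## References

Araque JR, Hall LA, Magnanti TL (1990) Capacitated trees, capacitated routing, and associated polyhedra. Working paper OR 232-90, Massachusetts Institute of Technology

Balas E (1989) The prize collecting traveling salesman problem. Networks 19:621–636

Balas E, Fischetti M, Pulleyblank WR (1995) The precedence-constrained asymmetric traveling salesman polytope. Math Program 68:241–265

Husgafvel V (2016) Polyhedral analysis of up-peak traffic patterns in elevator dispatching problem. Master's thesis, Aalto University

Padberg MW (1975) A note on zero-one programming. Oper Res 23:833–837

Ruokokoski M, Ehtamo H, Pardalos PM (2015) Elevator dispatching problem: a mixed integer linear programming formulation and polyhedral results. J Comb Optim 29:750–780

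Ruokokoski M, Sorsa J, Siikonen ML, Ehtamo H (2016) Assignment formulation for the elevator dispatching problem with destination control and its performance analysis. Eur J Oper Res 252:397–406
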